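# A STRONG LAW FOR THE ON-LINE EM GAUSSIAN MIXTURE SAMPLER ON REGULAR TARGETS, WITHOUT DEFENSIVE COMPONENT OR REPROJECTION

Claude

*Autonomous unpublished manuscript*

We study the independent Metropolis–Hastings sampler whose proposal is a finite Gaussian mixture, fitted to the sampler's own output by on-line EM with stepsizes $1/(N_0+k)$. The existing analysis adds a fixed proposal component that dominates the target, and restarts the parameter when it leaves prescribed compact sets. We remove both devices. Suppose that the target has moments of all orders and a locally regular density (positivity and a polynomially bounded score suffice), and that the initial condition has a density. Then ergodic averages of every function with moments of all orders converge almost surely to the correct value, in any dimension and for any number of components. The target may be multimodal, and its tails may be so heavy that no kernel of the family is geometrically ergodic. With one component, the proposal converges to the Gaussian with the mean and covariance of the target. A central limit theorem then holds for functions of polynomial growth, provided that the limiting importance weight has a moment of order greater than one under the target.

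**1. Introduction.** Let $\pi$ be a probability density on $\mathsf X=\mathbb R^d$, known up to a constant. Markov chain Monte Carlo (MCMC) methods approximate $\pi(f)=\int f(x)\pi(x)\,dx$ by

$$S_n(f)=\frac1n\sum_{k=1}^n f(X_k).\tag{1}$$

In the independent Metropolis–Hastings (IMH) algorithm, a candidate $y$ is drawn from a density $q$ and replaces the current state $x$ with probability $1\wedge w(y)/w(x)$, where $w=\pi/q$. The chain is geometrically ergodic only if $w$ is essentially bounded [14], and its efficiency depends on how closely $q$ resembles $\pi$.

Andrieu and Moulines ([1], Section 7) proposed to learn $q$ during the simulation. They take it from a family of mixtures and feed each new state to an on-line EM recursion (see also [3]), which seeks to minimize the Kullback–Leibler divergence $K(\pi\|q)$. Their limit theorems ([1], Theorem 21) concern a version of this algorithm with two safeguards. First, the fitted density is mixed with a fixed *defensive* density that dominates a multiple of $\pi$. Second, the algorithm is restarted whenever the parameter leaves the current member of a sequence of compact sets.

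The first device asks the user for a global envelope of $\pi$, and the mixing bounds in the proof come from that envelope. The analysis of the second assumes that the divergence has compact level sets. This fails for unconstrained mixtures of two or more Gaussians, since one weight can tend to zero.

We ask whether the algorithm is correct with neither safeguard. There are reasons for doubt. The proposal is trained only on points that it has itself produced, so it might contract around them or follow them into the tails. If $\pi$ has heavier than Gaussian tails, then $w$ is unbounded for every value of the parameter. The drift and minorization condition (A1) of [1] then fails even for a single kernel.

Our results concern mixtures of $J\ge1$ Gaussians and the stepsizes $1/(N_0+k)$. We assume that the initial condition has a density, and that $\pi$ satisfies a moment and local regularity condition, (M) below.

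1. For every $f$ with moments of all orders under $\pi$, $S_n(f)\to\pi(f)$ almost surely (Theorem 7). No stability or mixing property is assumed.
2. The mixture does not collapse. At all large times, some component has weight and covariance bounded away from zero (Theorem 11).
3. On the event that the parameter converges to a given nondegenerate value whose weight $w$ has a moment of order greater than one under $\pi$, functions of polynomial growth satisfy a central limit theorem (Theorem 9).
4. For $J=1$, the parameter does converge, and deterministic initial conditions are allowed (Theorem 12).

We do not treat the other exponential families and stepsizes covered by [1], and we do not prove convergence of the parameter for $J\ge2$.

Other analyses of adaptive independence samplers also rely on domination. Giordani and Kohn [7] keep a fixed heavy-tailed component. Holden, Hauge and Holden [9] use a Doeblin condition and exclude the current state from the adaptation. The same feedback between sampling and fitting underlies variational methods for $K(\pi\|q)$ [15, 16], for which Kim et al. [10] obtain rates when the importance weights are bounded.

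For the adaptive random walk algorithm, Saksman and Vihola [18] removed reprojections for super-exponential targets while keeping a lower bound on the covariance. Vihola [19] removed that bound for the one-dimensional Laplace target, and for a variant with a fixed proposal component. The general theory ([2, 17]; see [11] for a survey) takes as an input some control of mixing along the trajectory, which is what is missing here. To our knowledge, no earlier result establishes the consistency of the unmodified mixture sampler.

The proof starts from the observation that an EM update raises the proposal density at the current state. This limits the length of runs of rejections. We deduce that the fraction of time spent in a set $A$ is at most of order $\pi(A)/\pi(B)$, for any set $B$ on which the chain currently moves quickly. Read in reverse, this says that a region where the chain spends its time must carry target mass. The fitted mixture always covers such a region, and we use this to show that the mass it covers cannot drain away.

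Several tools are borrowed. The monotonicity just mentioned is an on-line form of the ascent property of EM [6]. The ordering of states by weight goes back to Liu [12]. We use the forward–backward martingale decomposition of Lyons and Zheng [13], together with a time reversal inequality in the spirit of fluctuation relations [4]. The central limit theorem combines the decomposition of [1] with the jump chain, which was used to study asymptotic variances in [5].

Section 2 defines the algorithm. Section 3 develops the occupation estimates and derives the law of large numbers from a stability property. Section 4 proves the central limit theorem, and Section 5 establishes the stability property. Section 6 specializes to one Gaussian. Two computations are deferred to the appendices.

**2. The algorithm and two properties of its update.** Write $\bar x=(1,x^{\mathrm T})^{\mathrm T}\in\mathbb R^{d+1}$. Every positive definite matrix $T$ of order $d+1$ has a unique representation

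$$T=N\begin{pmatrix}1&\mu^{\mathrm T}\\ \mu&\Gamma+\mu\mu^{\mathrm T}\end{pmatrix},\tag{2}$$

with $N>0$ and $\Gamma$ positive definite. Moreover,

$$\det T=N^{d+1}\det\Gamma,\qquad \bar x^{\mathrm T}T^{-1}\bar x=\frac{1+(x-\mu)^{\mathrm T}\Gamma^{-1}(x-\mu)}{N}.\tag{3}$$

Let $\Theta$ be the set of $J$-tuples $\theta=(\theta^1,\dots,\theta^J)$ of such matrices whose upper left entries $\alpha^j$ sum to one. It is an open convex subset of an affine space, whose dimension we denote by $n_\theta$. With $\varphi(\cdot;\mu,\Gamma)$ the Gaussian density, put

$$q_\theta(x)=\sum_{j=1}^J\alpha^j\varphi(x;\mu^j,\Gamma^j),\qquad \rho^j_\theta(x)=\frac{\alpha^j\varphi(x;\mu^j,\Gamma^j)}{q_\theta(x)},\qquad w_\theta=\frac{\pi}{q_\theta}.$$

The IMH kernel on $\{\pi>0\}$ is $P_\theta(x,dy)=p_\theta(x,y)\,dy+(1-a_\theta(x))\delta_x(dy)$, where

$$p_\theta(x,y)=q_\theta(y)\wedge\frac{\pi(y)}{w_\theta(x)},\qquad a_\theta(x)=\int p_\theta(x,y)\,dy.\tag{4}$$

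It is reversible with respect to $\pi$. We abbreviate $q_{\theta_k},a_{\theta_k},\dots$ to $q_k,a_k,\dots$.

Fix $N_0>0$. At time $k+1$, the algorithm draws $Y_{k+1}\sim q_k$. With probability $1\wedge w_k(Y_{k+1})/w_k(X_k)$ it accepts and sets $X_{k+1}=Y_{k+1}$; otherwise $X_{k+1}=X_k$. In either case it then sets

$$\theta^j_{k+1}=\theta^j_k+\frac{1}{N_0+k+1}\Big(\rho^j_k(X_{k+1})\bar X_{k+1}\bar X_{k+1}^{\mathrm T}-\theta^j_k\Big).\tag{5}$$

This is the recursion of [1], Section 7.4, for Gaussian mixtures, with both safeguards omitted. We denote its filtration by $\{\mathcal F_k\}$. In terms of $T_k=(N_0+k)\theta_k$, it reads

$$T^j_{k+1}=T^j_k+\rho^j_k(X_{k+1})\bar X_{k+1}\bar X_{k+1}^{\mathrm T},\tag{6}$$

which we write as $T_{k+1}=\Phi_{X_{k+1}}(T_k)$. Each set $(N_0+k)\Theta$ carries the Lebesgue measure $dT$ of its affine hull.

LEMMA 1. (i) *For all $k$, $q_{k+1}(X_{k+1})\ge q_k(X_{k+1})$.*

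(ii) *For all $x$ and $k$, the map $\Phi_x:(N_0+k)\Theta\to(N_0+k+1)\Theta$ is smooth and injective, with Jacobian determinant at least one.*

The proof is in Appendix A. To exploit (ii), we randomize the initial condition.

(I) The law of $(X_0,\theta_0)$ is absolutely continuous with respect to $\pi(x)\,dx\,d\theta$.

Such a law is a countable mixture of laws that have a bounded density and confine $\theta_0$ to a compact subset of $\Theta$. In proving almost sure statements we may therefore assume these two properties, and we do so. The letters $c$ and $C$ denote positive constants that can change from line to line.

LEMMA 2. *Let $(X_0,T_0)$ have density at most $C_0$ with respect to $\pi(x)\,dx\,dT$. Let $v_k(x,T)$ be measurable functions, each bounded above and away from zero. Then, for measurable $\psi\ge0$,*

$$\mathbb E\Bigg[\psi(X_m,T_m)\prod_{k<m}\frac{v_k(X_k,T_k)}{P_k[v_k(\cdot,T_k)](X_{k+1})}\Bigg]\le C_0\iint\psi(x,T)\pi(x)\,dx\,dT.\tag{7}$$

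*In particular, $(X_k,T_k)$ and $(X_{k+1},T_k)$ have densities at most $C_0$.*

PROOF. Let $P$ be the kernel associated with $T$. By reversibility and Lemma 1(ii),

$$\iiint\psi(y,\Phi_y(T))\frac{v_k(x,T)}{P[v_k(\cdot,T)](y)}\,\pi(dx)P(x,dy)\,dT=\iint\psi(y,\Phi_y(T))\,\pi(dy)\,dT\le\iint\psi\,d\pi\,dT.$$

Induction gives (7). The last assertion follows from the case $v_k\equiv1$ and the invariance of $\pi$. $\square$

**3. Law of large numbers.**

3.1. *Assumptions.* We impose the following condition on the target.

(M) There is a measurable $R:\mathsf X\to[1,\infty]$, with $\pi(R^p)<\infty$ for every $p$, such that whenever $R(x)<\infty$,

$$|x|\le R(x)\qquad\text{and}\qquad\pi(y)\ge\frac{\pi(x)}{R(x)}\quad\text{for }|y-x|\le\frac1{R(x)}.\tag{8}$$

We set $R=\infty$ on $\{\pi=0\}$. Property (8) is preserved when $R$ is increased.

REMARK 1. If $\pi$ is positive and continuously differentiable, then (8) holds with

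$$R(x)=3+|x|+\sup_{|y-x|\le1}|\nabla\log\pi(y)|.$$

Thus (M) holds when $\pi$ has all moments and its score grows polynomially. It also holds when $\pi$ has sub-Gaussian tails and its score grows exponentially, as in Poisson regression with a Gaussian prior. It is preserved by finite mixtures, and by multiplication by a measurable function bounded above and away from zero. It places no restriction on the number of modes. It excludes densities that jump to zero across the boundary of a regular domain.

3.2. *Fast states.* The following lemma isolates the part of the space on which a fixed kernel mixes quickly.

LEMMA 3. *Fix $\theta$ and $t\ge1$, and let $L=\{x:\pi(x)>0,\ a_\theta(x)\ge1/t\}$.*

(i) *If $\pi(x)>0$ and $x\notin L$, then $a_\theta(x)\ge\pi(L)/w_\theta(x)$.*

(ii) *If $g$ vanishes outside $L$, $|g|\le1$ and $\pi(g)=0$, then $\hat g=\sum_{i\ge0}P_\theta^ig$ satisfies $|\hat g|\le t$ and $\hat g-P_\theta\hat g=g$.*

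PROOF. We may assume $L\ne\varnothing$. By (4), $a_\theta(x)$ is a continuous nonincreasing function of $w_\theta(x)$, and $a_\theta\le1/w_\theta$. If $x\notin L$ and $y\in L$, then $w_\theta(x)>w_\theta(y)$, so that $p_\theta(x,y)=\pi(y)/w_\theta(x)$. This proves (i), and shows that $P_\theta g$ vanishes outside $L$.

Let $M=\sup_Lw_\theta\le t$ and $\nu(dy)=(q_\theta(y)\wedge\pi(y)/M)\,dy$. Then $\nu(\mathsf X)\ge1/t$, $\nu(g)=\pi(g)/M=0$, and $P_\theta(x,\cdot)\ge\nu$ for $x\in L$. Hence $\|P_\theta g\|_\infty\le(1-1/t)\|g\|_\infty$. Since $\pi(P_\theta g)=0$, this estimate can be iterated. $\square$

In the estimates of this section, $n$ runs through the powers of 2. *Eventually* means almost surely for all large $n$. Put

$$\varepsilon=\frac1{50(2d+1)},\qquad H=\Big\lceil\frac{100Jn}{\log n}\Big\rceil,\qquad L_\theta=\{x:\pi(x)>0,\ a_\theta(x)\ge n^{-1/8}\}.$$

We call the points of $L_k=L_{\theta_k}$ *fast* at time $k$. The extent to which the mixture covers a point is measured by

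$$h_k(x)=\min_{j}\ \bar x^{\mathrm T}(T_k^j)^{-1}\bar x.\tag{9}$$

By (6), $h_k(x)$ is nonincreasing in $k$. Bounding the minimum by the average with weights $\rho^j_{i-1}(X_i)$ gives

$$\sum_{i=1}^mh_m(X_i)\le\sum_{j=1}^J\operatorname{Tr}\big[(T_m^j)^{-1}(T^j_m-T^j_0)\big]\le J(d+1).\tag{10}$$

LEMMA 4. *Assume* (I) *and* (M).

(i) *The event $G_n=\{R(X_k)\le n^\varepsilon\text{ for }1\le k\le4n\}$ holds eventually.*

(ii) *For large $n$, on $G_n$, and for $n\le k\le4n$, every $x$ with $R(x)\le n^\varepsilon$ and $h_k(x)\le(\log n)/(50n)$ belongs to $L_k$.*

(iii) *Let $G_n'$ be the event that any $H$ consecutive times in $(n,4n]$ include an acceptance. Then $G_n'$ holds eventually.*

PROOF. (i) If $k\in[1,4n]$ is the first time that $R(X_k)>n^\varepsilon$, then $|T_{k-1}|\le n^2$ for large $n$. Lemma 2 gives $\mathbb P(G_n^c)\le Cn^{1+2n_\theta}\pi(R>n^\varepsilon)$, which is summable.

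(ii) Let $j$ attain the minimum in (9), and write $T_k^j$ in the form (2). Put $r^2=(x-\mu)^{\mathrm T}\Gamma^{-1}(x-\mu)$. Since $N\le N_0+k\le5n$, (3) yields

$$N\ge\frac{50n}{\log n},\qquad\alpha_k^j\ge\frac{10}{\log n},\qquad1+r^2\le\frac{\log n}{10}.$$

On $G_n$, the operator norm of $\Gamma$ is at most $n^{2\varepsilon}+C/N\le2n^{2\varepsilon}$.

Consider the points $y=x+\Gamma^{1/2}z$ with $|z|\le n^{-2\varepsilon}/2$. They satisfy $|y-x|\le n^{-\varepsilon}$, so $\pi(y)\ge n^{-\varepsilon}\pi(x)$. As $(r+1)^2/2\le1+r^2$, both $q_k(x)$ and $q_k(y)$ are at least $c\,n^{-1/10}(\det\Gamma)^{-1/2}/\log n$. Integrating (4) over these $y$ gives

$$a_k(x)\ge c\,n^{-1/10-(2d+1)\varepsilon}/\log n\ge n^{-1/8}.$$

(iii) If a point $x$ has been used $m$ times in (6) by time $k$, then $T_k^j\ge(m/J)\bar x\bar x^{\mathrm T}$ for some $j$. Hence $h_k(x)\le J/m$. By (ii), on $G_n$ the current state is therefore fast throughout the second half of any run of $H$ rejections in $(n,4n]$. It follows that

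$$\mathbb P(G_n\setminus G_n')\le3n(1-n^{-1/8})^{\lfloor H/2\rfloor},$$

which is summable. $\square$

3.3. *Occupation estimates.* Let $I_n=\{2n,\dots,4n-1\}$, and let $O_n(A)$ be the fraction of times $k\in I_n$ at which $X_k\in A$. Write $O_n=O_n^{\mathrm f}+O_n^{\mathrm s}$, according to whether or not $X_k\in L_k$. Call a Borel set $B$ *$n$-fast* if $\pi(B)>0$ and $B\subset L_k$ for all $k\in I_n$. A sequence of finite collections has *polynomial size* if its cardinalities are bounded by a power of $n$.

PROPOSITION 5. *Assume* (I) *and* (M). *Consider deterministic collections, of polynomial size, of arrays $(g_k)_{k\in I_n}$ of measurable functions $g_k:\mathsf X\times\Theta\to[-1,1]$. Suppose that each $g_k(\cdot,\theta)$ vanishes outside $L_\theta$ and has mean zero under $\pi$. Then eventually every array satisfies*

$$\Big|\sum_{k\in I_n}\big[g_k(X_k,\theta_k)+g_k(X_{k+1},\theta_k)\big]\Big|\le n^{3/4}.\tag{11}$$

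*Consequently, let $\mathcal A_n$ be deterministic collections of Borel sets, of polynomial size. Eventually, for all $A,B\in\mathcal A_n$ such that $B$ is $n$-fast,*

$$\Big|O_n(A)-\frac{\pi(A)}{\pi(B)}O_n(B)\Big|\le n^{-1/4}\qquad\text{if }A\subset B,\tag{12}$$

$$O_n^{\mathrm f}(A)\le2\frac{\pi(A)}{\pi(B)}+n^{-1/4}.\tag{13}$$

PROOF. Let $\hat g_k$ be given by Lemma 3 with $t=n^{1/8}$. Omitting the argument $\theta_k$, we have

$$g_k(X_k)+g_k(X_{k+1})=\big[\hat g_k(X_{k+1})-P_k\hat g_k(X_k)\big]+\big[\hat g_k(X_k)-P_k\hat g_k(X_{k+1})\big].$$

The first brackets are martingale differences bounded by $2t$. By Azuma's inequality, their sum exceeds $n^{3/4}/2$ in absolute value with probability at most $2\exp(-cn^{1/4})$.

Let $U$ be the sum of the second brackets. Take $v_k=\exp(\lambda\hat g_k)$ for $k\in I_n$, and $v_k=1$ otherwise. Hoeffding's lemma gives $P_kv_k\le\exp(\lambda P_k\hat g_k+\lambda^2t^2/2)$. Applying (7) with $m=4n$ and $\psi=\mathbb 1\{|T|\le n^2\}$, we obtain

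$$\mathbb E\big[\exp(\lambda U)\mathbb 1_{G_n}\big]\le Cn^{2n_\theta}\exp(n\lambda^2t^2).$$

The choices $\lambda=\pm n^{-1/2}/4$ yield

$$\mathbb P(G_n,\ |U|>n^{3/4}/2)\le Cn^{2n_\theta}\exp(-n^{1/4}/16).$$

A union bound and the Borel–Cantelli lemma prove (11).

The set $\{\theta:B\subset L_\theta\}$ is closed, because $a_\theta(x)$ is continuous in $\theta$. Multiply its indicator by each of the functions

$$\mathbb 1_A-\frac{\pi(A)}{\pi(B)}\mathbb 1_B,\qquad\mathbb 1_{A\cap L_\theta}-\frac{\pi(A\cap L_\theta)}{\pi(B)}\mathbb 1_B,$$

and apply (11). The first, used when $A\subset B$, gives (12). The second gives (13) when $\pi(A)\le\pi(B)$, and otherwise (13) is trivial. $\square$

The remaining states are controlled by Lemma 1(i).

PROPOSITION 6. *Let $A,B$ be Borel sets with $\pi(B)>0$, and put $z=\pi(A)/\pi(B)$. For $n$ larger than a constant depending only on $J$, and $s>0$ with $s\ge9z$,*

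$$\mathbb P\big(G_n',\ B\text{ is }n\text{-fast},\ O_n^{\mathrm s}(A)\ge s\ \big|\ \mathcal F_n\big)\le2\min\Big\{\frac zs,\Big(\frac{9z}s\Big)^{s\log n/(201J)}\Big\}.\tag{14}$$

*The same bound holds for $\mathcal F_n$-measurable sets $A,B$ taking finitely many values.*

PROOF. For $n\le i<4n$, put $\tau_i=0$ unless $y=Y_{i+1}$ belongs to $A$ and is accepted. In that case, let $\tau_i$ count the times $k\in I_n\cap(i,i+H]$ such that no acceptance occurs at times $i+2,\dots,k$, $y\notin L_k$ and $B\subset L_k$.

At a counted time, all updates since time $i$ have used the point $y$. Lemmas 1(i) and 3(i) therefore give

$$a_k(y)\ge\frac{\pi(B)}{w_k(y)}\ge\frac{\pi(B)}{w_i(y)}.$$

At most one counted time is immediately followed by an acceptance. Hence

$$\mathbb E\Big[\sum_k\mathbb 1\{k\text{ is counted}\}\,a_k(y)\ \Big|\ \mathcal F_{i+1}\Big]\le1,$$

and so

$$\mathbb E[\tau_i\mid\mathcal F_i]\le\int_Aq_i(y)\frac{w_i(y)}{\pi(B)}\,dy=z.\tag{15}$$

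On the event in (14), and when $H\le n$, we have $\sum_i\tau_i=2nO_n^{\mathrm s}(A)\ge2ns$. Markov's inequality gives the first bound, and settles the case $z=0$.

For the second bound, cut $[n,4n)$ into consecutive groups of $H$ indices, the last possibly shorter. The sum of the $\tau_i$ over a group is at most $2H$, since distinct $i$ count distinct times. This sum is determined by the start of the next group but one. Let $\zeta$ be the total over the even groups, or over the odd groups. By convexity, (15) and successive conditioning,

$$\mathbb E\big[e^{\lambda\zeta/(2H)}\mid\mathcal F_n\big]\le\exp\{3nze^\lambda/(2H)\},\qquad\lambda\ge0.$$

Taking $e^\lambda=s/(3z)$ gives $\mathbb P(\zeta\ge ns\mid\mathcal F_n)\le(3ez/s)^{ns/(2H)}$. One of the two totals is at least $ns$, so (14) follows. The last assertion holds because the bound is conditional on $\mathcal F_n$. $\square$

3.4. *The strong law.* We shall use the stability property

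$$\liminf_{k\to\infty}\ \max_j\lambda_{\min}(\theta_k^j)>0\qquad\text{a.s.},\tag{16}$$

where $\lambda_{\min}$ is the smallest eigenvalue. It is established in Section 5, using only the results proved so far.

THEOREM 7. *Assume* (I) *and* (M). *If $\pi(|f|^p)<\infty$ for every $p$, then $S_n(f)\to\pi(f)$ almost surely as $n\to\infty$ through the integers.*

PROOF. Replacing $R$ by $R\vee|f|$, we may assume $|f|\le R$. Let $B=\{R\le M\}$, with $M$ so large that $\pi(B)\ge1/2$. By (16), $\sup_Bh_k=O(1/k)$. Lemma 4 then shows that $B$ is eventually $n$-fast.

We first control the tails. For $l\ge0$ put $A_l=\{R>2^l\}$, so that $z_l=\pi(A_l)/\pi(B)\le C2^{-12l}$. Apply (14) with $s_l=C'2^{-3l}$, where $C'$ is so large that $9z_l/s_l\le1/e$ for all $l$. Use the second bound when $2^{6l}\le\log n$, and the first otherwise. The sum of the resulting bounds over $l$ is at most

$$C(\log\log n)\exp(-c\sqrt{\log n})+C(\log n)^{-3/2}.$$

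This is summable over the powers of 2. Together with (13), it shows that eventually $O_n(A_l)\le C2^{-3l}+n^{-1/4}$ whenever $2^l\le n^\varepsilon$. Also $O_n(R>n^\varepsilon)=0$ on $G_n$. Multiplying by $4^{l+1}$ and summing over $l$, we find that the averages of $R(X_k)^2$ over $I_n$ are bounded. Thus

$$\limsup_{m\to\infty}S_m(R^2)<\infty\qquad\text{a.s.}\tag{17}$$

Let $f_B=\pi(f\mathbb 1_B)/\pi(B)$. For each $m\in I_n$, apply (11) to

$$g_k(\cdot,\theta)=(2M)^{-1}(f-f_B)\mathbb 1_B\,\mathbb 1\{B\subset L_\theta,\ k\le m\}.$$

The partial sums of $((f-f_B)\mathbb 1_B)(X_k)$ within $I_n$ are therefore $O(n^{3/4})$, uniformly in the endpoint. Adding the successive windows gives $S_m((f-f_B)\mathbb 1_B)\to0$.

Finally, $|f_B|\le2\pi(|f|)$, so $|f-f_B|\mathbb 1_{B^c}\le CR^2/M$ with $C$ independent of $M$. By (17), $\limsup_m|S_m(f)-f_B|=O(1/M)$ almost surely. Letting $M\to\infty$ completes the proof. $\square$

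**4. Central limit theorem.** Fix $\theta_*\in\Theta$, write $q_*$ and $w_*$ for the corresponding proposal and weight, and suppose that

$$\pi(w_*^{1+\delta})<\infty\qquad\text{for some }\delta>0.\tag{18}$$

This condition allows $w_*$ to be unbounded.

Let $\mathcal K\subset\Theta$ be the closed ball of radius $\eta$ around $\theta_*$. For small $\eta$, we have $|\nabla_\theta\log q_\theta(x)|\le C(1+|x|^2)$ on $\mathcal K$, with $C$ independent of $\eta$. We denote by $\mathsf e(x)$ any bound of the form $C\exp(C'\eta|x|^2)$, where $C'$ does not depend on $\eta$. Such bounds absorb polynomials, as well as $q_\theta/q_*$ and $q_*/q_\theta$ for $\theta\in\mathcal K$.

Put $W=1+w_*$ and $\beta=\delta/2$. Only finitely many bounds $\mathsf e$ will occur. By (18) and Hölder's inequality, we can fix $\eta$ so small that, for all of them,

$$\int\mathsf e\,W^{2+\beta}q_*\,dx<\infty.\tag{19}$$

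LEMMA 8. *Assume* (18). *Let $f$ have polynomial growth and $\pi(f)=0$. For $\theta\in\mathcal K$, we have $c/(1+w_\theta)\le a_\theta\le2/(1+w_\theta)$. Moreover, there are solutions of $\hat f_\theta-P_\theta\hat f_\theta=f$ such that*

$$|\hat f_\theta|\le\mathsf eW,\qquad|\hat f_\theta-\hat f_{\theta'}|\le|\theta-\theta'|\,\mathsf eW,\qquad\theta,\theta'\in\mathcal K.$$

The proof is in Appendix B. Let $v_\theta(x)$ be the variance of $\hat f_\theta$ under $P_\theta(x,\cdot)$, and set $\sigma^2(\theta_*,f)=\pi(v_{\theta_*})$. This is the asymptotic variance for the nonadaptive kernel $P_{\theta_*}$. For general $f$, the definition is applied to $f-\pi(f)$.

THEOREM 9. *Assume* (I), (M) *and* (18), *and suppose that $\Omega_*=\{\theta_k\to\theta_*\}$ has positive probability. Let $f$ be measurable, with polynomial growth. Then, conditionally on $\Omega_*$,*

$$\sqrt n\,\big(S_n(f)-\pi(f)\big)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,\sigma^2(\theta_*,f)\big).$$

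PROOF. Assume $\pi(f)=0$. For $k_0\ge1$ and $\eta\ge\eta_k\downarrow0$, put

$$\Omega_k=\{|\theta_i-\theta_*|\le\eta_i\text{ for }k_0\le i\le k\},\qquad\Omega_\infty=\bigcap_k\Omega_k\subset\Omega_*.$$

By Egorov's theorem, we can make $\mathbb P(\Omega_*\setminus\Omega_\infty)$ arbitrarily small. It suffices to prove the result conditionally on $\Omega_\infty$.

Let $k_1$ be the first acceptance time after $k_0$, which is finite by Lemma 4. Suppose that $y$ is accepted at time $i+1>k_0$. While the chain remains at $y$ and $\Omega_k$ holds, Lemmas 1(i) and 8 give $a_k(y)\ge c/(1+w_i(y))$. The argument for (15) therefore shows that, for measurable $F\ge0$,

$$\mathbb E\sum_{k_1\le k\le n}\mathbb 1_{\Omega_k}F(X_k)\le n\int F\,\mathsf eWq_*\,dx.\tag{20}$$

On $\Omega_\infty$, write, as in [1],

$$f(X_k)=\big[\hat f_k(X_{k+1})-P_k\hat f_k(X_k)\big]+\big[\hat f_{k+1}(X_{k+1})-\hat f_k(X_{k+1})\big]+\big[\hat f_k(X_k)-\hat f_{k+1}(X_{k+1})\big].$$

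By (5) and Lemma 8, the second bracket is bounded by $k^{-1}(\mathsf eW)(X_{k+1})$. Its sum is $O(\log n)$ in probability, by (19), (20) and summation by parts. The third bracket telescopes. Every state after $k_0$ is either $X_{k_0}$ or a later proposal, and $\sup_{\theta\in\mathcal K}\int(\mathsf eW)^{2+\beta}q_\theta\,dx<\infty$. A union bound therefore shows that the telescoped sum is $o(\sqrt n)$ in probability on $\Omega_\infty$.

Let $\xi_{k+1}$ equal the first bracket on $\Omega_k\cap\{k\ge k_1\}$, and zero elsewhere. That bracket equals $\hat f_k(X_{k+1})-\hat f_k(X_k)+f(X_k)$. Since $p_k(x,y)\le q_k(y)$ and $a_k\le\mathsf e/W$,

$$\mathbb E\big[|\xi_{k+1}|^{2+\beta}\mid\mathcal F_k\big]\le\mathbb 1_{\Omega_k\cap\{k\ge k_1\}}(\mathsf eW^{1+\beta})(X_k).$$

By (19) and (20), the $\xi_k$ are square-integrable martingale differences satisfying Lyapunov's condition.

Next,

$$v_\theta(x)=\int p_\theta(x,y)\big(\hat f_\theta(y)-\hat f_\theta(x)\big)^2dy-f(x)^2$$

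is bounded by $\mathsf eW$, and is continuous in $\theta$ by dominated convergence. Apply (20) to

$$F=\sup_{|\theta-\theta_*|\le\eta'}|v_\theta-v_{\theta_*}\wedge M|.$$

The integral on the right tends to zero as $\eta'\to0$ and $M\to\infty$. Theorem 7 applies to $v_{\theta_*}\wedge M$, so

$$\frac1n\sum_{k<n}\mathbb E[\xi_{k+1}^2\mid\mathcal F_k]\longrightarrow\sigma^2(\theta_*,f)\mathbb 1_{\Omega_\infty}\qquad\text{in probability}.$$

We conclude with [8], Corollary 3.1. If the averaged conditional variances converge in probability to a finite random variable $\varsigma^2$ and the conditional Lindeberg condition holds, then $n^{-1/2}\sum_{k\le n}\xi_k$ converges stably to $\varsigma Z$, with $Z$ an independent standard normal variable. Stable convergence permits conditioning on $\Omega_\infty$. $\square$

**5. Stability of the adaptation.** We now prove (16). The plan is to follow the target mass of the region covered by the mixture. That region is random, so we first discretize it. In this section $n$ runs through the powers of 4.

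For positive definite $Q$, let $E(Q)=\{x:\bar x^{\mathrm T}Q^{-1}\bar x\le1\}$. This set is an ellipsoid, a point or empty. Given $1\le u\le\log n$, let $Q^j$ be obtained by rounding the entries of $(3u/2n)T_n^j$ to $n^{-2}\mathbb Z$. Define the *core*

$$\mathsf K_n(u)=\bigcup_{j=1}^JE(Q^j)$$

if all the $Q^j$ are positive definite with entries in $[-n,n]$. Otherwise set $\mathsf K_n(u)=\varnothing$.

Since $T_n^j\ge T_0^j\ge cI$, and $|T_n^j|\le Cn^{1+2\varepsilon}$ on $G_n$, the first alternative holds eventually, with $(u/n)T_n^j\le Q^j\le(2u/n)T_n^j$. Thus eventually, for all such $u$,

$$\{h_n\le u/n\}\subset\mathsf K_n(u)\subset\{h_n\le2u/n\}.\tag{21}$$

By (10), the chain has spent most of its time in the core:

$$O_n\big(\mathsf K_{4n}(u)^c\big)\le2J(d+1)/u.\tag{22}$$

Let $\mathcal C_n$ consist of $\mathsf X$ and all possible cores at time $4n$. This collection is deterministic and, for large $n$, has at most $n^b$ elements, where $b=4J(d+1)^2$.

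LEMMA 10. *Assume* (I) *and* (M). *There is $\kappa>0$, depending only on $d$ and $J$, with the following property. Let $B_n$ and $D_n$ be $\mathcal F_n$-measurable sets with values in deterministic collections of polynomial size. Eventually, if $B_n$ is $n$-fast, then for every $\mathsf K\in\mathcal C_n$,*

$$O_n(\mathsf K\cap D_n)\ge1/4\quad\Longrightarrow\quad\pi(\mathsf K\cap D_n)\ge\kappa\,\pi(B_n).$$

PROOF. Define $\kappa$ by $(72\kappa)^{1/(1608J)}=e^{-b-1}$. Consider the sets $A=\mathsf K\cap D_n$ with $\pi(A)<\kappa\pi(B_n)$. By (13), eventually they all satisfy $O_n^{\mathrm f}(A)<1/8$. With $s=1/8$, the bound in (14) is at most $2n^{-b-1}$ for each of them. Sum over $\mathsf K\in\mathcal C_n$, and apply Lemma 4(iii) and the Borel–Cantelli lemma. $\square$

The union bound in (14) runs only over $\mathsf K$. Consequently $\kappa$ does not depend on the complexity of $B_n$ and $D_n$, which we may choose after $\kappa$.

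THEOREM 11. *Assume* (I) *and* (M). *There is $c_*>0$, depending only on $\pi$ and $J$, such that almost surely*

$$\liminf_{k\to\infty}\ \max_j\lambda_{\min}(\theta_k^j)\ge c_*.$$

PROOF. Choose an integer $l_0\ge1$ with $\kappa(1+\kappa)^{l_0}\ge1$. Put $c_0=4^{-l_0}/100$ and

$$A_n=\mathsf K_n(c_0\log n)\cap\{R\le n^\varepsilon\}.$$

Every set to which we apply Proposition 5 or Lemma 10 is a Boolean combination of a bounded number of cores and specified level sets of $R$. These sets range over deterministic collections of polynomial size, and Lemma 10 is used for finitely many sequences $(B_n,D_n)$. We may therefore fix a sample path on which all the conclusions hold, and take $n$ large.

By (22) and Lemma 4(i), $O_n(A_{4n}^c)\le C/\log n$. In particular, $A_n$ contains a state of the chain. The possible sets $A_n$ form a countable family, and the law of each $X_k$ is absolutely continuous with respect to $\pi$. Discarding a null event, we thus have $\pi(A_n)>0$.

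*Step 1: The covered mass decays at most like a power of $\log n$ along a subsequence.* We claim that, for some $n'\in\{4n,\dots,4^{l_0+1}n\}$,

$$\pi(A_{n'})\ge(1-C/\log n)\,\pi(A_n).\tag{23}$$

Put $n_l=4^ln$ and $B^{(l)}=A_{n_0}\cup\dots\cup A_{n_l}$. Let $l\le l_0$ and $k\ge n_l$. By (21) and the monotonicity of $h_k$, every $x\in B^{(l)}$ satisfies

$$R(x)\le n_l^\varepsilon,\qquad h_k(x)\le\frac{2c_04^{l_0}\log n_l}{n_l}=\frac{\log n_l}{50n_l}.$$

By Lemma 4(ii), $B^{(l)}$ is $n_l$-fast. It is also $\mathcal F_{n_l}$-measurable.

Suppose first that $O_{n_l}(B^{(l)})\ge1/2$ for some $l\le l_0$. Applying (12) to $B^{(l)}\setminus A_{n_{l+1}}$ gives

$$\frac{\pi(B^{(l)}\setminus A_{n_{l+1}})}{\pi(B^{(l)})}\le2\big(O_{n_l}(A_{n_{l+1}}^c)+n_l^{-1/4}\big)\le\frac C{\log n}.$$

Hence (23) holds with $n'=n_{l+1}$.

Otherwise, $O_{n_l}(A_{n_{l+1}}\setminus B^{(l)})\ge1/4$ for every $l\le l_0$. Apply Lemma 10 at scale $n_l$, with the sets $B^{(l)}$ and $\{R\le n_{l+1}^\varepsilon\}\setminus B^{(l)}$. It yields

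$$\pi(A_{n_{l+1}}\setminus B^{(l)})\ge\kappa\,\pi(B^{(l)}).$$

Thus $\pi(B^{(l+1)})\ge(1+\kappa)\pi(B^{(l)})$, and

$$\pi(A_{n_{l_0+1}})\ge\kappa(1+\kappa)^{l_0}\pi(A_n)\ge\pi(A_n).$$

This proves (23). Iterate it, starting from one large $n$. The factors have the form $1-C/i$ for distinct integers $i$. Hence there is $C_1$, depending only on $d$ and $J$, such that $\pi(A_n)\ge(\log n)^{-C_1}$ for infinitely many $n$.

*Step 2: A mass of this size must grow.* Suppose that $n$ is large and $\pi(A_n)\ge(\log n)^{-C_1}$. We show that

$$\pi(A_{4n})\ge\min\{1/2,\ 2\pi(A_n)\}.\tag{24}$$

Put

$$u_0=8J(d+1),\qquad r=(\log n)^{1/(12(d+1))},\qquad\Lambda=(\log n)^{1/3}.$$

The set $A_n$ is $n$-fast, and (M) gives $\pi(R>r)<\kappa\pi(A_n)$. Lemma 10 with $\mathsf K=\mathsf X$ therefore gives $O_n(R>r)<1/4$. By (22), the set $\mathsf K_{4n}(u_0)\cap\{R\le r\}$ has occupation at least $1/2$. A second application of Lemma 10 shows that one of the ellipsoids $E=E(Q^j)$ forming this core satisfies

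$$\pi(E\cap\{R\le r\})\ge\frac\kappa J\,\pi(A_n),\qquad Q^j\le\frac{2u_0}{4n}T_{4n}^j.\tag{25}$$

Let $s_1\le\dots\le s_d$ be the semi-axes of $E$, and let $E_0$ be its translate centered at the origin. By (8) and $\int\pi=1$, the density $\pi$ is bounded on $\{R\le r\}$. Choose $x\in E\cap\{R\le r\}$ at which $\pi$ is at least half of its supremum over that set. The set lies in the ball of radius $r$ about the origin, so

$$\frac\kappa J\,\pi(A_n)\le2\pi(x)(2r)^d\prod_{i=1}^d(s_i\wedge1).\tag{26}$$

In the norm defined by $(Q^j)^{-1}$, each vector $(0,z)$ with $z\in E_0$ has length at most one. Indeed, it is half the difference of two vectors $\bar y$ with $y\in E$. It follows from (25) that every $y\in x+\Lambda E_0$ satisfies

$$h_{4n}(y)\le\frac{2u_0(1+\Lambda)^2}{4n}\le\frac{c_0\log(4n)}{4n}.$$

By (21), $A_{4n}$ therefore contains $(x+\Lambda E_0)\cap\{R\le n^\varepsilon\}$.

If $\Lambda s_1\ge2r$, then $x+\Lambda E_0$ contains $\{R\le r\}$. In this case $\pi(A_{4n})\ge1/2$.

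If $\Lambda s_1<2r$, consider the ellipsoid $E'\subset x+\Lambda E_0$ with center $x$, the same principal directions, and semi-axes $(\Lambda s_i)\wedge r^{-1}$. The first of these is at least $\Lambda s_1/(2r^2)$, and the others are at least $(s_i\wedge1)/r$. By (8), $\pi\ge\pi(x)/r$ on $E'$. Hence (26) gives

$$\pi(E')\ge c\Lambda r^{-d-2}\pi(x)\prod_{i=1}^d(s_i\wedge1)\ge c\Lambda r^{-2d-2}\pi(A_n)=c(\log n)^{1/6}\pi(A_n).$$

Since $\pi(R>n^\varepsilon)\le\pi(A_n)$ for large $n$, we obtain $\pi(A_{4n})\ge2\pi(A_n)$. This proves (24).

*Step 3: Conclusion.* The hypothesis of Step 2 holds for arbitrarily large $n$, and (24) propagates it from $n$ to $4n$. Thus $\pi(A_n)\ge1/2$ for all large $n$. By (25), for each such $n$ there is $j$ with $\pi(E(Q^j))\ge\kappa/(2J)$.

Hyperplanes are $\pi$-null. By compactness of the unit sphere in $\mathbb R^{d+1}$, there is $s_0>0$ such that

$$\sup_{|v|=1}\pi\{x:|v^{\mathrm T}\bar x|\le s_0\}<\frac\kappa{2J}.$$

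By the Cauchy–Schwarz inequality, $E(Q^j)\subset\{x:(v^{\mathrm T}\bar x)^2\le v^{\mathrm T}Q^jv\}$ for every $v$. Hence $\lambda_{\min}(Q^j)\ge s_0^2$, and (25) yields

$$\lambda_{\min}(T_{4n}^j)\ge2ns_0^2/u_0.$$

As $T_k^j$ is nondecreasing, the same bound holds for $4n\le k\le16n$. Dividing by $N_0+k$ proves the theorem. $\square$

REMARK 2. If $\theta_k^j\ge cI$, then $\alpha_k^j\ge c$ and $\Gamma_k^j\ge cI$. By Theorem 7, $\sum_j\theta_k^j$ converges, so the mean and covariance of that component are also bounded. Thus $q_k$ eventually dominates a fixed multiple of a fixed Gaussian density. The component responsible may change with $k$, and the other components are allowed to degenerate.

**6. Application: matching $\pi$ with one Gaussian.** For $J=1$, the algorithm proposes from the Gaussian whose mean $\mu_k$ and covariance $\Gamma_k$ are those of its past states, with $N_0$ pseudo-observations supplied by $\theta_0$. Let $q_*=\varphi(\cdot;\mu_\pi,\Gamma_\pi)$ have the mean and covariance of $\pi$, and let $\theta_*$ be its parameter.

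THEOREM 12. *Let $J=1$ and assume* (M). *Suppose either that* (I) *holds, or that the initial condition is deterministic with $R(X_0)<\infty$. Then:*

1. *Almost surely, $(\mu_k,\Gamma_k)\to(\mu_\pi,\Gamma_\pi)$.*
2. *For every $f$ with moments of all orders under $\pi$, $S_n(f)\to\pi(f)$ almost surely.*
3. *If* (18) *holds and $f$ has polynomial growth, then $\sqrt n(S_n(f)-\pi(f))$ converges in distribution to $\mathcal N(0,\sigma^2(\theta_*,f))$.*

PROOF. Under (I), Theorem 7 gives the second assertion. Applied to the entries of $\bar x\bar x^{\mathrm T}$, it gives the first. Theorem 9 then gives the third.

Consider a deterministic initial condition. Almost surely, every state visited has $R<\infty$. If the chain stayed at such a point $x$ forever, then $h_k(x)=O(1/k)$ and $\Gamma_k$ would be bounded. The computation in Lemma 4(ii) would keep $a_k(x)$ bounded away from zero. Hence there are almost surely infinitely many acceptances.

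Condition on the times of the first $d+2$ acceptances, the last of which we call $k$. The accepted points $y_1,\dots,y_{d+2}$ have a joint density, and

$$(X_k,T_k)=\Big(y_{d+2},\ \text{constant}+\sum_im_i\bar y_i\bar y_i^{\mathrm T}\Big)$$

for fixed positive integers $m_i$. The differential of this map is surjective when $y_1,\dots,y_{d+1}$ are affinely independent. Indeed, the $\bar y_i$ with $i\le d+1$ then span $\mathbb R^{d+1}$. The matrices $\bar y_iv^{\mathrm T}+v\bar y_i^{\mathrm T}$, with $v$ having first coordinate zero, therefore span the symmetric matrices with zero upper left entry.

It follows that (I) holds for the chain restarted at time $k$, with $N_0+k$ in place of $N_0$. There are countably many conditioning events, which completes the proof. $\square$

For example, let $\pi=\frac12\mathcal N(0,1)+\frac12\mathcal N(0,2)$ on the line. Then $q_*=\mathcal N(0,3/2)$, and $w_*$ grows like $\exp(x^2/12)$. The limiting kernel is not geometrically ergodic, but (18) holds and so does the central limit theorem.

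REMARK 3. Under (M) alone, convergence can be very slow. For $J=1$, convergence of the parameter and the Borel–Cantelli lemma give $\max_{k\le n}|X_k|\le C\sqrt{\log n}$ for large $n$. If $\pi(x)=e^{-|x|}/2$, the Kolmogorov distance between the empirical measure and $\pi$ is then at least $\frac12\exp(-C\sqrt{\log n})$. A defensive component can therefore still matter greatly for efficiency, although under our assumptions it is not needed for consistency.

## APPENDIX A: PROOF OF LEMMA 1

Fix $x$. For $T$ as in (2), put $\ell(T)=\log(N\varphi(x;\mu,\Gamma))$ and $h=\bar x^{\mathrm T}T^{-1}\bar x$. By (3),

$$\ell(T)=\frac{d+3}2\log N-\frac12\log\det T-\frac{Nh}2+\text{constant}.$$

Along the line $t\mapsto T+t\bar x\bar x^{\mathrm T}$, we have $N'=1$, $(\log\det T)'=h$ and $h'=-h^2$. Therefore

$$\ell'=\frac{d+2+(Nh-1)^2}{2N}\ge\frac1N.\tag{27}$$

For a tuple $(T^j)$, write $\ell^j=\ell(T^j)$. Then $q(x)=\sum_je^{\ell^j}/\sum_jN^j$, and $\rho=(\rho^j)$ is the gradient at $(\ell^j)$ of the convex function $\log\sum_je^{\ell^j}$.

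(i) By (27), the map $\Phi_x$ multiplies $e^{\ell^j}$ by at least $1+\rho^j/N^j$. It therefore multiplies $\sum_je^{\ell^j}$ by at least

$$1+\sum_j\frac{(\rho^j)^2}{N^j}\ge1+\frac1{\sum_jN^j},$$

by the Cauchy–Schwarz inequality. The last expression is exactly the factor by which $\sum_jN^j$ increases.

(ii) Suppose that $\Phi_x(T)=\Phi_x(\tilde T)$. Then $T^j-\tilde T^j=t_j\bar x\bar x^{\mathrm T}$, where $t=\tilde\rho-\rho$. Monotonicity of the gradient of a convex function gives $\sum_jt_j(\ell^j-\tilde\ell^j)\le0$. By (27), every term with $t_j\ne0$ is strictly positive. Thus $T=\tilde T$.

Regard $\Phi_x$ first as a smooth map on all tuples of positive definite matrices. The identity $\det(I+UV)=\det(I+VU)$ shows that its Jacobian determinant is

$$\det\Big[I_J+\big(\operatorname{diag}(\rho)-\rho\rho^{\mathrm T}\big)\operatorname{diag}\big((\ell^j)'\big)\Big].$$

This is at least one, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Since $\Phi_x$ increases $\sum_jN^j$ by exactly one, its restriction to a level set of this sum has the same determinant. $\square$

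## APPENDIX B: PROOF OF LEMMA 8

From (4),

$$(q_\theta\wedge\pi)(y)\le\frac{p_\theta(x,y)}{1\wedge w_\theta(x)^{-1}}\le(q_\theta+\pi)(y).$$

Also $a_\theta\le1\wedge w_\theta^{-1}$ and $\inf_{\theta\in\mathcal K}\int q_\theta\wedge\pi>0$. The bounds on $a_\theta$ follow.

The jump kernel $\tilde P_\theta(x,dy)=p_\theta(x,y)\,dy/a_\theta(x)$ consequently satisfies

$$(q_\theta\wedge\pi)(y)\,dy\le\tilde P_\theta(x,dy)\le C(q_\theta+\pi)(y)\,dy.\tag{28}$$

Its invariant density is proportional to $a_\theta\pi$, and $I-P_\theta=a_\theta(I-\tilde P_\theta)$.

Suppose that $|\psi|\le\mathsf eW$ and $\pi(a_\theta\psi)=0$. By (19) and the upper bound in (28), $\tilde P_\theta\psi$ is bounded uniformly in $\theta$. The lower bound is a uniform Doeblin condition, so

$$\sum_{i\ge1}\|\tilde P_\theta^i\psi\|_\infty\le C.\tag{29}$$

Define $\hat f_\theta$ to be $\sum_{i\ge0}\tilde P_\theta^i(f/a_\theta)$ minus its mean under $\pi$. It solves Poisson's equation and satisfies $|\hat f_\theta|\le\mathsf eW$.

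For $\pi(x)\pi(y)>0$, the function $\theta\mapsto\log p_\theta(x,y)$ is Lipschitz on $\mathcal K$ with constant $C(1+|x|^2+|y|^2)$. Differentiating along segments and using (28), we see that $\log a_\theta(x)$ has Lipschitz constant $C(1+|x|^2)$. Likewise, the derivative of the density of $\tilde P_\theta$ is bounded by $C(1+|x|^2+|y|^2)(q_\theta+\pi)(y)$.

Put $\Delta=\hat f_\theta-\hat f_{\theta'}$. These bounds and (19) show that

$$\psi=(I-\tilde P_\theta)\Delta=\frac f{a_\theta}-\frac f{a_{\theta'}}+(\tilde P_\theta-\tilde P_{\theta'})\hat f_{\theta'}$$

satisfies $|\psi|\le|\theta-\theta'|\,\mathsf eW$. Moreover, $\pi(a_\theta\psi)=0$.

Now $\Delta=\sum_{i<m}\tilde P_\theta^i\psi+\tilde P_\theta^m\Delta$, and the last term converges to a constant. By (29), $\Delta-\psi$ is uniformly within $C|\theta-\theta'|$ of that constant. Since $\pi(\Delta)=0$, the constant is itself $O(|\theta-\theta'|)$. This proves the Lipschitz bound. $\square$
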